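# The Price of Order: How Feature Dimension Limits Rank-N-Contrast with Two Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rank-N-Contrast (RnC) loss is guaranteed to produce ordered features once it is close enough to its lower bound $L^\star$. This guarantee does not say how many feature dimensions are needed to get there. For a scalar target, one suffices. We show that a second target changes the answer when labels are compared in $L_1$ and features in $L_2$. For labels on an $m\times m$ grid, $L^\star$ can be approached if and only if the dimension satisfies $d\ge 2m-2$. For all $d$ up to a constant multiple of $m$, we determine the best achievable excess loss within constant factors: it is the entropy of a geometric distribution with mean $m/d^2$. The obstruction persists when tied distances are left unconstrained, since preserving only the strict comparisons takes dimension $m^{2/3}$, up to logarithmic factors. Consequently, even random continuous labels in a square require a dimension polynomial in the number of samples.

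## 1 Introduction

Many regression tasks predict several quantities at once, such as the two coordinates of a landmark or a pair of clinical scores. Rank-N-Contrast, introduced by Zha et al. [1], is formulated for such vector targets. It ranks samples by their label distance to an anchor and trains the features to reproduce that ranking. Its theory has three steps: the loss exceeds an explicit number $L^\star$, some features come arbitrarily close to $L^\star$, and features that come close enough are ordered.

However, the second step is proved by prescribing pairwise similarities, with no constraint on the space that must realize them. An encoder has a fixed output dimension. This is harmless for a scalar label, because a large multiple of the label is already a near-optimal feature. One might expect two targets to need two dimensions, or a few more, since the loss only asks for an order.

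We show that this expectation fails for the standard choices in [1], namely $L_1$ label distance and negative $L_2$ feature similarity. Our contributions are the following:

- We find the exact dimension at which $L^\star$ becomes tight, for every rectangular grid of labels. The thermometer code of ordinal regression is optimal.
- We prove matching upper and lower bounds on the optimal RnC loss, as a function of feature dimension and label resolution.
- We determine, up to logarithms, the dimension needed to preserve the strict distance comparisons of the planar $L_1$ grid, and deduce a polynomial lower bound for continuous labels.

## 2 Related Work

**Optima of Contrastive Losses.** The closest work is by Vock et al. [2], who characterize when weighted InfoNCE attains its entropic lower bound and show that mismatched label and feature geometries can prevent this. Their weights prescribe the optimal similarities up to an additive constant. RnC prescribes only an order, so our lower bounds must allow an unknown monotone transformation at every anchor. Li et al. [3] bound the excess contrastive risk of finite-dimensional inner-product scores from above by an eigenvalue tail. We know of no earlier dimension-dependent lower bound on the RnC loss.

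**Ordinal Embedding.** Bilu and Linial [4] and Chatziafratis and Indyk [5] prove that preserving the distance comparisons of $n$ items can require Euclidean dimension $\Omega(n)$. Arvanitakis et al. [6] show that accuracy can drop to chance below a constant fraction of the ground-truth dimension. Their hard instances are arbitrary metrics, complete bipartite graphs, or random constraints. Ours are points in a normed plane, which realize too few distinct orders for counting arguments to give a growing lower bound.

**Tools.** It is classical that the thermometer code turns $L_1$ distance into squared Euclidean distance. Alfakih [7] studies the resulting distance matrix for grids, Alman et al. [8] classify transforms of Manhattan distances, and the same code serves as the target in ordinal regression [9]. Our lower bounds use the known principles that perturbed diagonal matrices have large rank [10] and that singular values control distance from low rank [11]. The new work lies in extracting such matrices from the loss and from order alone.

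## 3 Our Approach: Probing the Kinks of the Label Distance

**Problem Setup.** A batch has $n$ samples with labels $y_i\in\mathbb R^q$ and features $v_i\in\mathbb R^d$. Write $r_{ij}=\|y_i-y_j\|_1$ and $D_{ij}=\|v_i-v_j\|_2$, absorbing the temperature into the features. The *shell* of radius $r$ around $i$ is $\{j\ne i:r_{ij}=r\}$, and $t_i(r)$ is its size. Put
$$Z_i(r)=\sum_{j\ne i:\ r_{ij}\ge r}e^{-D_{ij}}.$$
With $\operatorname{avg}$ denoting the mean over ordered pairs $i\ne j$, the loss and lower bound of [1] are
$$\mathcal L_{\rm RnC}=\operatorname{avg}\,[D_{ij}+\log Z_i(r_{ij})],\qquad L^\star=\operatorname{avg}\,\log t_i(r_{ij}).$$
Let $\mathcal E=\mathcal L_{\rm RnC}-L^\star$ be the *excess loss*, and let $\mathcal E_d$ be its infimum over all features in $\mathbb R^d$. A lower bound on $\mathcal E_d$ applies to every encoder and temperature.

Our question is: *how close to $L^\star$ can $d$-dimensional features get?*

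**Probes.** Take two labels $a,a'$ on a short segment of slope $+1$, and two labels $b,b'$ far above them on a short segment of slope $-1$. If the upper segment lies to the right, each lower point sees $b$ and $b'$ as tied. If it lies to the left, each upper point sees $a$ and $a'$ as tied. In both cases, features that respect ties satisfy
$$\langle v_{a'}-v_a,\ v_{b'}-v_b\rangle=0.$$
Directly overhead, the kink of the absolute value breaks a tie and makes this inner product positive. A row of such probes therefore produces a diagonal matrix whose rank is at most $d$.

**Interpretation.** With more than $d$ probes, some ties or comparisons must be distorted. Enlarging the features separates consecutive shells, which lowers the loss, but it also magnifies these distortions. Balancing the two effects gives the scaling law below.

## 4 Theoretical Analysis

This section states the results, and Appendix A proves them.

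**Notations.** The letters $c,C$ denote positive absolute constants that may change between occurrences. A *grid batch* of side $m\ge2$ contains each label of $\{0,\dots,m-1\}^2$ exactly $\nu$ times, for some $\nu\ge1$. Two augmented views correspond to $\nu=2$. Define
$$H(\kappa)=(1+\kappa)\log(1+\kappa)-\kappa\log\kappa,$$
the entropy of the geometric distribution on $\{0,1,\dots\}$ with mean $\kappa$.

> **Definition 1 (Ordered features).** Features are *order-preserving* if $r_{ij}<r_{ik}$ implies $D_{ij}<D_{ik}$ for all $i$ and $j,k\ne i$. Following [1], they are *$\delta$-ordered*, for $0<\delta<1$, if $r_{ij}<r_{ik}$ implies $D_{ij}+1/\delta<D_{ik}$ and $r_{ij}=r_{ik}$ implies $|D_{ij}-D_{ik}|<\delta$.

We first identify when the lower bound is tight.

> **Theorem 1 (Dimension threshold).** Suppose the set of labels in a batch is $\prod_{s=1}^q\{0,\dots,m_s-1\}$, where $q\ge2$ and every $m_s\ge2$. Let $d^\star=\sum_s(m_s-1)$. The following are equivalent:
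> (a) $d\ge d^\star$;
> (b) $\mathcal E_d=0$;
> (c) $\delta$-ordered features exist in $\mathbb R^d$ for every $0<\delta<1$.

Thus a target with $m$ levels needs one dimension on its own, and $m$ dimensions when accompanied by a single binary attribute. Two targets with 258 levels each need more than the 512 features of a ResNet-18.

Next, we quantify the loss below the threshold.

> **Theorem 2 (Lower bound of the excess loss).** For every grid batch and every $1\le d\le cm$, we have $\mathcal E_d\ge c\,H(m/d^2)$.

> **Theorem 3 (Matching upper bound).** For every grid batch and every $d\ge1$, we have $\mathcal E_d\le C\,H(m/d^2)$.

For $d\le cm$, these give our main result, the scaling law
$$\mathcal E_d\asymp\begin{cases}\log(1+m/d^2),& d\le\sqrt m,\\[3pt] \dfrac m{d^2}\log(1+d^2/m),& d\ge\sqrt m.\end{cases}$$

Both lower bounds so far use tied distances. The last theorem places no requirement on ties.

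> **Theorem 4 (Dimension of order alone).** The least dimension $d_{\rm ord}(m)$ in which a grid batch has order-preserving features satisfies
> $$c\,\frac{m^{2/3}}{\log^4m}\le d_{\rm ord}(m)\le C\,m^{2/3}\log^{1/3}m.$$

**From Grids to Continuous Labels.** Strict comparisons survive small perturbations of the labels. Theorem 4 therefore applies to any sufficiently dense sample.

> **Corollary 5 (Continuous labels).** Draw $N$ labels independently and uniformly from $[0,1]^2$, and give each one or more views. With probability tending to one, for every $d\le cN^{1/3}/\log^5N$ there are no order-preserving features in $\mathbb R^d$, and $\mathcal E_d>0$.

### 4.1 Further Discussions

**What does each increase in dimension buy?** There are three scales. The excess loss becomes bounded at $d\asymp m^{1/2}$. Every strict comparison can be satisfied at about $m^{2/3}$. The bound $L^\star$ becomes tight at exactly $2m-2$.

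**Can the cost be avoided?** Yes. If labels are compared in $L_2$, or features in $L_1$, then large multiples of the labels approach $L^\star$ with $d=q$. The experiments of [1] use scalar labels or angular distance, and are also unaffected.

## 5 Limitations

Our results concern the representation loss and its ordering guarantee. They give no lower bound on prediction error. The constants in Theorems 2–4 are not optimized, and those theorems treat two targets. For $cm<d<2m-2$ we prove positivity and an upper bound, but no matching rate. We do not claim that the exponent in Corollary 5 is optimal.

## 6 Conclusion

With two targets compared in $L_1$, the dimension that RnC needs is governed by the resolution of the labels. We determined the exact dimension at which its lower bound is tight, the scaling of the loss in smaller dimensions, and the dimension required by order alone.

## A Proofs

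### A.1 Proof of Theorem 1

**(a) implies (b).** Encode a coordinate $x\in\{0,\dots,m_s-1\}$ by its thermometer code $\Theta(x)\in\{0,1\}^{m_s-1}$, which consists of $x$ ones followed by zeros. Concatenate the codes and multiply by $\Lambda$. Then $D_{ij}=\Lambda\sqrt{r_{ij}}$, so $e^{D_{ij}}Z_i(r_{ij})\to t_i(r_{ij})$ as $\Lambda\to\infty$. Hence $\mathcal E\to0$. Also $\mathcal E\ge0$ always, by [1, Theorem 1] or Lemma 6 below.

**(b) implies (c).** This is [1, Theorem 3]: for each $\delta$ there is $\epsilon>0$ such that $\mathcal E<\epsilon$ forces the features to be $\delta$-ordered.

**(c) implies (a).** Keep one sample per label. The features have diameter greater than $1/\delta$. Translate one feature to the origin, rescale the diameter to one, and take a convergent subsequence as $\delta\to0$. The limit is a nonconstant map $f$ from labels to $\mathbb R^d$ such that
$$\|a-b\|_1\le\|a-b'\|_1\quad\Longrightarrow\quad\|f(a)-f(b)\|\le\|f(a)-f(b')\|.\tag{1}$$
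In particular, ties are preserved exactly. Grid edges sharing a vertex have equal feature length, so all edges do, and this length is positive. By (1), $f$ is injective.

Consider lattice paths $p_0,\dots,p_{d^\star}$ from the smallest label to the largest, with each step increasing one coordinate by one. Exchanging two consecutive steps in different directions replaces a single point $p_t$ by another point $p_t'$. Both lie at label distance $|s-t|$ from every other $p_s$. By (1), the exchange leaves the matrix $(\|f(p_s)-f(p_t)\|)_{s,t}$ unchanged. Exchanges connect all such paths, so they all have the same matrix.

Suppose $\sum_s\alpha_s=0$ and $\sum_s\alpha_sf(p_s)=0$ on one path. Since
$$\Big\|\sum_s\alpha_sf(p_s)\Big\|^2=-\frac12\sum_{s,t}\alpha_s\alpha_t\|f(p_s)-f(p_t)\|^2,$$
the same relation holds on every path. For each $0<t<d^\star$, some path changes direction at $p_t$, because at least two directions occur. Subtracting the relations before and after the exchange gives $\alpha_t(f(p_t)-f(p'_t))=0$, so $\alpha_t=0$. Injectivity then forces $\alpha_0=\alpha_{d^\star}=0$. The $d^\star+1$ features along a path are therefore affinely independent, and $d\ge d^\star$. ∎

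### A.2 Proof of Theorem 2

Define
$$\psi(u)=u+e^{-u}-1\ge0,\qquad\phi(\lambda)=-\log(1-e^{-\lambda}),\qquad\phi(\infty)=0.$$
On $(0,\infty)$, the function $\phi$ is decreasing, convex, and its own inverse. Elementary calculus gives
$$|u|\le1+\psi(u),\qquad\min(|u|,u^2)\le3\psi(u),\tag{2}$$
$$H(\kappa)=\min_{\lambda>0}\,[\kappa\lambda+\phi(\lambda)].\tag{3}$$

Fix any features in $\mathbb R^d$. For nonempty shells, put
$$\rho_i(r)=\log\frac{t_i(r)}{Z_i(r)},\qquad\lambda_i(r)=\log\frac{Z_i(r)}{Z_i(r+1)},\qquad u_{ij}=D_{ij}-\rho_i(r_{ij}).$$
Here $u$ measures distortion within a shell, and $\lambda$ measures separation between shells.

**Lemma 6.** For integer labels, $\operatorname{avg}\psi(u_{ij})\le\mathcal E$ and $\operatorname{avg}\phi(\lambda_i(r_{ij}))\le\mathcal E$.

*Proof.* By definition, $\mathcal E=\operatorname{avg}u_{ij}$. The mean of $e^{-u_{ij}}$ over a shell is $1-e^{-\lambda_i(r)}\le1$, which gives the first bound. By Jensen's inequality, the mean of $u_{ij}$ over that shell is at least $\phi(\lambda_i(r))$, which gives the second. ∎

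**Step 1: Random probes.** Let $k=k_0d$, where the absolute integer $k_0\ge4$ is chosen in Step 5. Until then, constants do not depend on $k_0$. Set
$$w=\lfloor m/1000\rfloor,\qquad\ell=\lfloor w/(3k)\rfloor,\qquad E=\max(\mathcal E,1/k).$$
Taking the constant in the hypothesis $d\le cm$ small enough ensures $\ell\ge1$, and then $k\ell\ge w/6$. Translate the grid so that it contains all integer points of $[-100w,100w]^2$.

Choose one sample for each label, independently and uniformly, and identify the label with that sample. Independently choose uniform integers and integer points
$$x,y\in[0,w),\qquad h\in[0,\ell),\qquad L\in[40w,41w),$$
$$z\in[0,w)\times[20w,21w),\qquad z'\in[0,w)\times[-20w,-19w).$$
For $0\le i<k$, the probe $P_i$ consists of
$$a_i=(x+3\ell i,\ y),\quad a_i'=a_i+(2\ell,2\ell),\quad b_i=a_i+(h,\ L+2\ell),\quad b_i'=b_i+(2\ell,-2\ell).$$
Direct computation gives the following label distances.

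- If $j>i$, each of $a_i,a_i'$ is equidistant from $b_j$ and $b_j'$.
- If $j<i$, each of $b_j,b_j'$ is equidistant from $a_i$ and $a_i'$.
- The point $a_i$ is equidistant from $b_i$ and $b_i'$. The point $a_i'$ is at distance $r_0:=L-2\ell+h\ge39w$ from $b_i'$, and at distance greater than $r_0+2\ell$ from $b_i$.
- Every probe point is within $25w$ of $z$, each $a_i'$ is within $25w$ of $z'$, and $r_{zz'}\ge39w$.

All these distances are below $50w$. Around each of these points $p$, we have $t_p(r)=4\nu r$ for $1\le r\le50w$. Therefore
$$\rho_p(r+1)-\rho_p(r)\ge\lambda_p(r)>0\qquad(1\le r<50w).\tag{4}$$

**Step 2: Averaging.** Define
$$B_{ij}=\sum_{a\in\{a_i,a_i'\}}\ \sum_{b\in\{b_j,b_j'\}}[\psi(u_{ab})+\psi(u_{ba})],$$
$$F_i=\psi(u_{zz'})+\psi(u_{a_i'z})+\psi(u_{a_i'z'})+\sum_{p\in P_i}\psi(u_{zp})+\frac1{2\ell}\sum_{t=0}^{2\ell-1}\phi(\lambda_{a_i'}(r_0+t)).$$
For independent uniform $i,j$, the pair $(a_i,b_j)$ equals any given pair of labels with probability at most $1/(w^3k\ell)\le6/w^4$. It thus equals any given pair of samples with probability at most $C/n^2$. The same bound holds for the other pairs appearing in $B_{ij}$ and $F_i$.

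Likewise, $(a_i',r_0+t)$ equals a given sample and radius with probability at most $1/(\nu w^3)$. This is at most $C$ times the weight $4\nu(r_0+t)/(n(n-1))$ of that shell in $\operatorname{avg}$.

By Lemma 6, we can therefore fix an outcome with
$$\sum_{i,j}B_{ij}+k\sum_iF_i\le C_1k^2E.\tag{5}$$
The set $I=\{i:B_{ii}+kF_i\le2C_1kE\}$ has at least $k/2$ elements. Put
$$U=(2C_1+1)kE,\qquad g=2\ell\,\phi(2C_1E).$$
For $i\in I$, every $u$ appearing in $B_{ii}$ or $F_i$ has $|u|\le U$, by (2). Since $F_i\le2C_1E$, Jensen's inequality gives $\sum_{t<2\ell}\lambda_{a_i'}(r_0+t)\ge g$. With (4), this yields
$$D_{a_i'b_i}-D_{a_i'b_i'}\ge g-2U,\qquad|D_{a_ib_i}-D_{a_ib_i'}|\le2U.\tag{6}$$

We will show that
$$g\le C_2kE.\tag{7}$$
This is immediate if $g<36U$, so assume $g\ge36U$.

**Step 3: A common feature scale.** Let $\Delta=D_{zz'}+2U$. For $i\in I$ and $p\in P_i$, monotonicity of $\rho_z$ gives $D_{zp}\le\Delta$. Any two points of these probes are thus at feature distance at most $2\Delta$.

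Conversely, monotonicity of $\rho_{a_i'}$ shows that $D_{a_i'z}$ and $D_{a_i'z'}$ are both at most $D_{a_i'b_i'}+2U$. The triangle inequality and (6) give
$$\Delta\le2D_{a_i'b_i'}+6U\le2D_{a_i'b_i}.\tag{8}$$

**Step 4: Rank.** For $i,j\in I$, set
$$G_{ij}=\frac2\Delta\langle v_{a_i'}-v_{a_i},\ v_{b_j'}-v_{b_j}\rangle=\frac{D_{a_i'b_j}^2-D_{a_i'b_j'}^2-D_{a_ib_j}^2+D_{a_ib_j'}^2}{\Delta}.$$
This matrix has rank at most $d$. By (6) and Step 3,
$$G_{ii}\ge(g-2U)/2-8U\ge g/4.$$

Let $X$ be the off-diagonal part of $G$. For $i\ne j$, group the four squares into the two ties identified in Step 1. Within each tie the $\rho$ terms cancel, and the two feature distances sum to at most $4\Delta$. Hence $|X_{ij}|$ is at most 16 times the largest $|u|$ appearing in $B_{ij}$. By (2) and (5),
$$\sum_{i,j}\min(|X_{ij}|,X_{ij}^2)\le Ck^2E.$$

Write $\|\cdot\|_*$ for the sum of singular values. It is at most the sum of absolute entries, and at most $\sqrt k$ times the Frobenius norm. Apply the first bound to the entries of $X$ exceeding one in absolute value, and the second to the rest. As $kE\ge1$,
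$$\|X\|_*\le Ck^2E+Ck^{3/2}E^{1/2}\le Ck^2E.$$
On the kernel of $G$, which has dimension at least $k/2-d\ge k/4$, we have $\|X\xi\|\ge(g/4)\|\xi\|$. So $X$ has at least $k/4$ singular values of size at least $g/4$. Thus $kg/16\le\|X\|_*$, proving (7).

**Step 5: Conclusion.** If $E=1/k$, then (7) gives $2\phi(2C_1/k)\le C_2$. Choose $k_0$ so large that this fails for every $k\ge k_0$. Then $E=\mathcal E$.

With $\kappa=m/d^2$, we have $\ell/k\ge w/(6k^2)\ge c\kappa$. So (7) gives $\kappa\,\phi(2C_1\mathcal E)\le C\mathcal E$. Substituting $\lambda=\phi(2C_1\mathcal E)$ in (3),
$$H(\kappa)\le\kappa\,\phi(2C_1\mathcal E)+2C_1\mathcal E\le C\mathcal E.\qquad∎$$

### A.3 Proof of Theorem 3

Let $\kappa=m/d^2$, and note that $H(\kappa)\ge\log(1+\kappa)$. If $d>2m$, Theorem 1 applies. If $d\le3$, use constant features. Each anchor has fewer than $2m$ nonempty shells, so Jensen's inequality gives $\mathcal E\le\log(2m)\le CH(\kappa)$.

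Otherwise put $k=\lfloor d/2\rfloor-1$ and $\ell=m/k\ge1$, so that $\ell^2/m\le25\kappa$.

**A rounded thermometer code.** Follow the quarter of the circle $(p-\frac12)^2+(p'-\frac12)^2=\frac14$ from $(\frac12,0)$ to $(1,\frac12)$. Both coordinates increase, so we may parametrize it by $p(t)+p'(t)=\frac12+t$. For an integer $0\le j<k$ and $0\le t<1$, define
$$\Phi(j+t)=(\underbrace{1,\dots,1}_{j},\,p(t),\,p'(t),\,0,\dots,0)\in[0,1]^{k+1}.$$
Every coordinate $\Phi_\alpha$ is nondecreasing, and
$$\sum_\alpha\Phi_\alpha(s)=s+\tfrac12,\qquad\sum_\alpha\Phi_\alpha(s)(1-\Phi_\alpha(s))=\tfrac14.$$
For $s\ge s'$, expanding the square gives
$$\|\Phi(s)-\Phi(s')\|^2=s-s'-\tfrac12+2\sum_\alpha\Phi_\alpha(s')(1-\Phi_\alpha(s)).$$
The last term lies in $[0,\frac12]$ by monotonicity, and it vanishes when $s-s'\ge2$.

Fix $\lambda>0$ and let $\Lambda=2\lambda\sqrt{2m}$. Give the label $(x,y)$ the feature $\Lambda\sqrt\ell\,(\Phi(x/\ell),\Phi(y/\ell))$, which has $2k+2\le d$ coordinates. With $\sigma(r)=\Lambda\sqrt{(r-\ell)_+}$, we obtain
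$$\sigma(r_{ij})\le D_{ij}\le\Lambda\sqrt{r_{ij}}.\tag{9}$$
Equality holds on the left whenever the labels differ by at least $2\ell$ in both coordinates. Split the excess loss as
$$\mathcal E=\operatorname{avg}\,[D_{ij}-\sigma(r_{ij})]+\operatorname{avg}\,\log\frac{e^{\sigma(r_{ij})}Z_i(r_{ij})}{t_i(r_{ij})}.\tag{10}$$

**The first term.** For a fixed anchor, only labels in at most $C\ell$ rows and columns contribute. A sample at distance $r\ge1$ contributes at most $\Lambda\ell/\sqrt r$ by (9), and one at distance zero contributes nothing. Along a row or column, $r^{-1/2}$ sums to at most $C\sqrt m$ over the labels with $r\ge1$. The first term is therefore at most
$$C\Lambda\ell^2\sqrt m/m^2\le C\kappa\lambda.$$

**The second term.** Use the left side of (9) inside $Z_i$, apply Jensen's inequality, and exchange the two sums over radii. The second term is at most
$$\log\ \operatorname{avg}\sum_{r=0}^{r_{ij}}e^{\sigma(r)-\sigma(r_{ij})}.$$
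The slope of $\sigma$ on $[\ell,2m]$ is at least $\lambda$. So the radii $r\ge\ell$ contribute at most $\beta:=1/(1-e^{-\lambda})$ to the inner sum. The remaining radii contribute at most $2\ell e^{-\sigma(r_{ij})}$.

Each shell contains at most a $C/m$ fraction of the other samples, so $\operatorname{avg}e^{-\sigma(r_{ij})}\le C(2\ell+\beta)/m$. The second term is thus at most
$$\log[\beta(1+C\kappa)]=\phi(\lambda)+\log(1+C\kappa).$$
Choosing the minimizer $\lambda$ in (3) makes (10) at most $CH(\kappa)$. ∎

### A.4 Proof of Theorem 4

**Upper bound.** The Johnson–Lindenstrauss lemma [12] maps any $m$ Euclidean points into dimension $C\epsilon^{-2}\log m$, preserving squared distances within a factor $1\pm\epsilon$.

Split the coordinates of the thermometer code into consecutive blocks of length $\ell$, with a possibly shorter last block. Let $\Pi$ be the orthogonal projection onto vectors that are constant on each block. The residual $(I-\Pi)\Theta(x)$ is supported on one block and has squared norm at most $\ell/4$. Squared distances between residuals are therefore at most $\ell$.

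Keep $\Pi\Theta(x)$, and apply the lemma to the residuals with $\epsilon=1/(5\ell)$. Concatenating the resulting codes for the two targets gives $|D_{ij}^2-r_{ij}|\le2/5$, which preserves order. The dimension is at most $C(m/\ell+\ell^2\log m)$. Take $\ell=\lceil(m/\log m)^{1/3}\rceil$.

**Lower bound.** We may assume $m$ is large and keep one sample per label. Let $W$ be the largest power of two not exceeding $m/20$. The map $(x,y)\mapsto(x+y,x-y)$ sends points at $L_\infty$ distance $r$ to points at $L_1$ distance $2r$. We thus have order-preserving features on the integer points of $[-4W,4W]^2$ under $L_\infty$. Label distances below refer to this norm.

Let $Q=[0,W]^2$, and let $\Gamma(r)$ be the largest $D^2$ among pairs in $Q$ at label distance at most $r$. Normalize $\Gamma(W)=1$. Set
$$K=C_3W^{1/3},\qquad h=\lceil40K\log^2W\rceil,\qquad R_j=2^{-j-4}W,$$
where the absolute constant $C_3\ge1$ is chosen last. Let $J$ be the largest index with $R_J^2\ge1000hW$. For large $W$, we have $1\le J\le\log_2W$.

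At any scale $R=R_j$ with $j\le J$, put $s=32W/R$ and $\ell=(h+1)s$. Then $s$ divides $R$, and $\ell\le R/10$.

**Step 1: Comparing different anchors.** We claim that for integers $r\ge R/2$ with $r+s\le W$,
$$\text{every pair in }Q\text{ at label distance at least }r+s\text{ has }D^2>\Gamma(r).\tag{11}$$
Let $(a,b)$ be a pair of distinct points attaining $\Gamma(r)$, and let $(a',b')$ be the longer pair. It suffices to walk from $b$ to $a'$ with successive step lengths $r+1,\dots,r+16W/R$. Consecutive steps share an anchor, so feature lengths then increase strictly from $(a,b)$, along the walk, to $(a',b')$.

In four steps of lengths $e,\dots,e+3$, change one coordinate by $+e,\,-(e+1),\,-(e+2),\,+(e+3)$, returning it to its initial value. During the first of these steps, change the other coordinate by any desired integer of absolute value at most $R/2$. A total of $4W/R$ such moves takes $b$ to $a'$ inside $[-4W,4W]^2$. This proves (11).

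**Step 2: Choosing a scale.** Put $\theta_j=W^{-10(J+1-j)}$. First suppose $\Gamma(R_0)-\Gamma(R_J)<\theta_J=W^{-10}$. Consider the points of $[0,R_0]^2$ whose coordinates are multiples of $2R_J$. There are at least $cW/h$ of them. By (11), their pairwise squared feature distances are all within $W^{-10}$ of $\Gamma(R_0)$. The triangle inequality gives $\Gamma(R_0)\ge1/256$.

Their Gram matrix, with one point as origin, has size at most $W^2$ and differs entrywise from $\frac12\Gamma(R_0)(I+\mathbf1\mathbf1^\top)$ by at most $2W^{-10}$. It is positive definite, so $d\ge cW/h-1$, which suffices.

Otherwise let $j\ge1$ be the least index with $\Gamma(R_0)-\Gamma(R_j)\ge\theta_j$, and set $R=R_j$. By minimality,
$$\Gamma(R_0)-\Gamma(2R)<W^{-10}\theta_j,\qquad\Gamma(2R)-\Gamma(R)\ge\theta_j/2.\tag{12}$$

**Step 3: Choosing a radius.** By (12), some multiple $r^*$ of $s$ in $(R,2R]$ satisfies
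$$\Gamma(r^*)-\Gamma(r^*-s)\ge\theta_j/(2W)>e^{-20\log^2W}.$$
The numbers $S_t=\Gamma(r^*)-\Gamma(r^*-ts)$ are nondecreasing and at most one. Since $(1+1/K)^h\ge e^{20\log^2W}$, some $1\le t\le h$ has $S_{t+1}\le(1+1/K)S_t$.

Set $L=r^*-ts$ and $S=S_t\ge\theta_j/(2W)$. Then $L-s\ge R/2$ and $L+\ell\ge r^*+s$. By (11) and (12), pairs in $Q$ satisfy:

1. At label distance $L$, we have $\Gamma(L)-S/K\le D^2\le\Gamma(L)$.
2. At label distance $L+\ell$, we have $D^2\ge\Gamma(L)+S$.
3. Over all label distances in $[5R,R_0]$, the value of $D^2$ varies by at most $W^{-10}\theta_j\le S/K$.

**Step 4: A nearly triangular matrix.** Let $k=\lfloor R/(2\ell)\rfloor$. Let $O$ consist of the points of $[0,R_0-3R]^2$ whose coordinates are multiples of $8R$. If $3R>R_0$, let $O=\{(0,0)\}$. For $o\in O$, define
$$a_i^o=o+(L+i\ell,\ 0)\quad(0\le i\le k),\qquad b_i^o=o+((i-1)\ell,\ L)\quad(1\le i\le k).$$
These points lie in $o+[0,3R]^2$, so points belonging to different origins have label distance in $[5R,R_0]$. The distance from $a_i^o$ to $b_{i'}^o$ is $L$ if $i<i'$, and $L+\ell$ if $i=i'$.

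For $1\le i,i'\le k$, put
$$A_{(o,i),(o',i')}=D^2_{a_i^o\,b_{i'}^{o'}}-D^2_{a_0^o\,b_{i'}^{o'}}.$$
Each row is an affine function of the feature of $b_{i'}^{o'}$, so $\operatorname{rank}A\le d+1$. The size of $A$ is
$$M=|O|k\asymp(W/R)^2\cdot R^2/(hW)=W/h.$$

Let $T$ retain the entries with $o=o'$ and $i\ge i'$, and be zero elsewhere. It is triangular, and its entries are at most one in absolute value. Its diagonal entries are at least $S$, by items 1 and 2. Every entry of $A-T$ is at most $S/K$ in absolute value, by items 1 and 3.

Suppose exactly $M'$ singular values of $T$ are at least $S/2$. None exceeds $M$, so
$$S^M\le\det T\le M^{M'}(S/2)^{M-M'}.$$
Hence $M'\ge M/\log_2(2M/S)\ge cM/\log^2W$. By the Eckart–Young theorem,
$$(M'-d-1)S^2/4\le\|A-T\|_F^2\le M^2S^2/K^2.$$
It follows that
$$d+1\ge\frac{cM}{\log^2W}-\frac{4M^2}{K^2}\ge\Big(\frac c{C_3}-\frac C{C_3^4}\Big)\frac{W^{2/3}}{\log^4W},$$
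where $c,C$ do not depend on $C_3$. Taking $C_3$ large completes the proof. ∎

### A.5 Proof of Corollary 5

Let $m=\lfloor\sqrt{N/(16\log N)}\rfloor$, and divide the square into $m^2$ equal square cells. The open $L_1$ ball of radius $1/(4m)$ around a cell center has area $1/(8m^2)$. The probability that some such ball contains no label is at most $m^2e^{-N/(8m^2)}\le1/N$.

Outside this event, choose one sample from each ball. Each pairwise label distance differs from the distance between the corresponding centers by less than $1/(2m)$. Every strict comparison among the centers is therefore inherited by the samples. Order-preserving features for the batch thus give order-preserving features for the grid, and Theorem 4 forces $d\ge cN^{1/3}/\log^{13/3}N$.

Finally, $\mathcal E_d=0$ would give $\delta$-ordered features by [1, Theorem 3], and these are order-preserving. ∎
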